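# Semantics for Linear-time Temporal Logic from Finite Observations Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amjad, van Glabbeek and O'Connor gave a compositional semantics for LTL₃, the three-valued temporal logic of runtime verification. Its denotations contain infinite traces, and compositionality fails if these are removed. For a finite set of atomic propositions, we give a compositional semantics in which a formula denotes one set of *finite* traces, and each operator acts separately on the traces of each length. It is fully abstract, and the LTL₃ verdicts are exactly the answers that no finite extension changes. We classify all such semantics that interpret the Boolean connectives as set operations. We then construct one that agrees with conventional LTL in the limit. Along every infinite trace it is right infinitely often, and it settles on the right answer if the recurring regular patterns of the trace eventually recur within a bound chosen in advance. Finally, we consider semantics with finitely many answers that are defined by recursion on trace length. For these, three answers are necessary and sufficient to recover LTL₃ from finite extensions, and full abstraction is impossible.

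## 1 Introduction

Linear-time Temporal Logic (LTL) [MP92] describes infinite behaviours, of which a monitor sees only finite prefixes. The logic LTL₃ of Bauer et al. [BLS11] gives a formula the verdict true or false on a prefix when all infinite extensions of that prefix agree, and otherwise gives no verdict. The verdict for a compound formula is not a function of the verdicts for its components.

Amjad, van Glabbeek and O'Connor [AGO24, AGO26] nevertheless give LTL₃ a compositional semantics. They assign to each formula two *definitive sets* of finite and infinite traces. They prove that the finite members yield the LTL₃ verdicts, and that the infinite members yield conventional LTL [AGO24, Theorems 6 and 7]. The infinite members are essential to their construction. Neither $\Box\Diamond a$ nor $\Diamond\Box a$ has a verdict on any finite trace. Yet disjunction with $\Diamond\Box\neg a$ turns the first into a tautology and leaves the second without verdicts.

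We show that a compositional semantics for LTL₃ needs no infinite traces. In Section 3, a formula denotes a set of finite traces, and its members of length $\ell$ are computed by structural induction inside the finite lattice $\mathcal P(\Sigma^\ell)$. The LTL₃ verdicts are recovered by quantifying over finite extensions only. Two formulae have the same denotation exactly when they are equivalent in LTL. The construction depends on a *predictor*, which guesses the next state of a trace. We prove that every semantics of this kind with set-theoretic Boolean connectives comes from a unique predictor.

Such a semantics also gives provisional answers where LTL₃ is silent. Our main result, Theorem 11 in Section 4, relates these answers to conventional LTL. For any prescribed bound on recurrence times, we construct one predictor that serves all formulae. Its answers never settle on the wrong value, on any infinite trace. They settle on the right value on every trace that respects the bound. A linear bound already covers almost every trace of every stationary process and of every finite labelled Markov chain. No semantics settles correctly on all traces.

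Familiar finite-trace logics evaluate a formula on a trace by consulting its suffixes, whereas our operators consult other traces of the same length. Section 5 shows that recursion on trace length cannot give full abstraction with finitely many answers. It can still recover LTL₃, and needs exactly three answers to do so. Section 6 discusses related work and the limits of our results.

## 2 Linear-time Temporal Logic

We fix a finite non-empty set $A$ of atomic propositions, with states $\Sigma=\mathcal P(A)$. We also call finite traces *words*. Positions start at $0$. We write $x_{|n}$ for $x$ without its first $n$ states, and $x[i,j)$ for the *factor* of $x$ at positions $i,\dots,j-1$. A *lasso* is a trace $uv^\omega$ with $v$ non-empty.

Formulae are given by
$$\varphi,\psi ::= \top\mid a\mid\neg\varphi\mid\varphi\wedge\psi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\psi ,$$
with the usual abbreviations $\bot,\vee,\Rightarrow,\Leftrightarrow,\Diamond,\Box$. On an infinite trace $x$, the Boolean connectives have their usual meaning, and
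$$\begin{array}{lll}
x\models a&\text{iff}&a\in x_0,\\
x\models\bigcirc\varphi&\text{iff}&x_{|1}\models\varphi,\\
x\models\varphi\,\mathcal U\,\psi&\text{iff}&\text{for some } n,\ x_{|n}\models\psi\text{ and }x_{|j}\models\varphi\text{ for all }j<n.
\end{array}$$

A word $t$ is *good* for $\varphi$ if all its infinite extensions satisfy $\varphi$ [KV01]. The LTL₃ verdict $[t\models_3\varphi]$ is $\mathtt T$ if $t$ is good for $\varphi$, $\mathtt F$ if $t$ is good for $\neg\varphi$, and $\mathtt ?$ otherwise.

A set of infinite traces is *$\omega$-regular* if a nondeterministic Büchi automaton accepts it. The models of $\varphi$ are accepted by such an automaton with $2^{O(|\varphi|)}$ states [VW94]. If an automaton with $m$ states accepts an extension of $t$, then shortening the run shows that it accepts a lasso $tuv^\omega$ with $|u|,|v|\le m$.

As $A$ is finite, each word $t$ has a formula $\chi_t$ stating that the trace begins with $t$. Each lasso $x=uv^\omega$ is the only model of
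$$\chi_x\triangleq\chi_{uv}\wedge\bigcirc^{|u|}\Box\bigwedge_{a\in A}(a\Leftrightarrow\bigcirc^{|v|}a).$$

## 3 Semantics on Finite Traces

### 3.1 Finite Semantics

A *finite semantics* assigns to each formula a function $\llbracket\varphi\rrbracket:\Sigma^*\to V$, where $V$ is a finite set of *answers*. We call it:

- *adequate* if there is a set $V_+\subseteq V$ such that, for all $t$ and $\varphi$, the word $t$ is good for $\varphi$ iff $\llbracket\varphi\rrbracket(tu)\in V_+$ for all $u\in\Sigma^*$;
- *fully abstract* if $\llbracket\varphi\rrbracket=\llbracket\psi\rrbracket$ exactly when $\varphi$ and $\psi$ are equivalent in LTL;
- *length-local* if, for each connective and each $\ell$, the answers of a compound formula on $\Sigma^\ell$ are determined by the answers of its components on $\Sigma^\ell$;
- *Boolean* if $V=\{\mathtt T,\mathtt F\}$ and, viewing denotations as subsets of $\Sigma^*$, the symbols $\top,\neg,\wedge$ denote $\Sigma^*$, complement and intersection.

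In an adequate Boolean semantics, the formulae $\top$ and $\bot$ force $V_+=\{\mathtt T\}$.

Full abstraction identifies as many formulae as an adequate compositional semantics can. Indeed, if $\llbracket\varphi\rrbracket=\llbracket\psi\rrbracket$ in such a semantics, then $\llbracket\varphi\Leftrightarrow\psi\rrbracket=\llbracket\psi\Leftrightarrow\psi\rrbracket$, so the empty word is good for $\varphi\Leftrightarrow\psi$.

### 3.2 Predictors

A *predictor* is a function $f:\Sigma^*\to\Sigma$. Its *shift* appends the predicted state and drops the first state:
$$s(t)\triangleq(t\,f(t))_{|1},\qquad\quad \triangleright X\triangleq\{t\mid s(t)\in X\}.$$
Figure 1 defines the *semantics of $f$*. The clause for $\mathcal U$ follows the iteration of [AGO24], with $\triangleright$ replacing their prepend operation and ordinary union replacing their definitive union. This semantics is Boolean. It is length-local because $s$ preserves length.

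$$\begin{aligned}
\llbracket\top\rrbracket&=\Sigma^* &\llbracket\varphi\wedge\psi\rrbracket&=\llbracket\varphi\rrbracket\cap\llbracket\psi\rrbracket\\
\llbracket a\rrbracket&=\{t\mid a\in(t\,f(t))_0\} &\llbracket\bigcirc\varphi\rrbracket&=\triangleright\llbracket\varphi\rrbracket\\
\llbracket\neg\varphi\rrbracket&=\Sigma^*\setminus\llbracket\varphi\rrbracket\qquad &\llbracket\varphi\,\mathcal U\,\psi\rrbracket&=\bigcup_{n\in\mathbb N}\eta^n(\llbracket\psi\rrbracket),\ \text{ where }\eta(X)=\triangleright X\cap\llbracket\varphi\rrbracket
\end{aligned}$$

*Figure 1: The semantics of a predictor.*

To reason about this semantics, let $\lambda(t)$ be the infinite trace whose state at position $j$ is the first state of $s^j(t)\,f(s^j(t))$. By construction, $\lambda(t)$ begins with $t\,f(t)$, and
$$s^j(t)=\lambda(t)[j,j+|t|),\qquad\quad\lambda(s(t))=\lambda(t)_{|1}.$$
Since $\Sigma^{|t|}$ is finite, $\lambda(t)$ is a lasso.

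**Theorem 1 (Unfolding).** *For every predictor, $t\in\llbracket\varphi\rrbracket$ iff $\lambda(t)\models\varphi$.*

*Proof.* We use induction on $\varphi$. The atomic and Boolean cases are immediate, and the case of $\bigcirc$ follows from $\lambda(s(t))=\lambda(t)_{|1}$. For $\mathcal U$, we have $t\in\eta^n(\llbracket\psi\rrbracket)$ iff $s^n(t)\in\llbracket\psi\rrbracket$ and $s^j(t)\in\llbracket\varphi\rrbracket$ for all $j<n$. As $\lambda(s^j(t))=\lambda(t)_{|j}$, this is the clause for $\mathcal U$ on $\lambda(t)$ with witness $n$. ∎

### 3.3 Recovering LTL₃

Call $f$ *faithful* if every lasso $x$ equals $\lambda(t)$ for infinitely many prefixes $t$ of $x$. For $X\subseteq\Sigma^*$, put
$$\mathrm{def}(X)\triangleq\{t\mid tu\in X\text{ for all }u\in\Sigma^*\}.$$

**Theorem 2 (Equivalence to LTL₃).** *The semantics of $f$ is adequate iff $f$ is faithful. In that case:*

- *$[t\models_3\varphi]=\mathtt T$ iff $t\in\mathrm{def}(\llbracket\varphi\rrbracket)$;*
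- *$[t\models_3\varphi]=\mathtt F$ iff $t\in\mathrm{def}(\Sigma^*\setminus\llbracket\varphi\rrbracket)$;*
- *$\llbracket\varphi\rrbracket\subseteq\llbracket\psi\rrbracket$ iff $\varphi$ implies $\psi$, so the semantics is fully abstract.*

*Proof.* Suppose the semantics is adequate, and let $t$ be a prefix of a lasso $x$. Then $t$ is not good for $\neg\chi_x$, so some extension $t'$ of $t$ lies in $\llbracket\chi_x\rrbracket$. By Theorem 1, $\lambda(t')=x$, and in particular $t'$ is a prefix of $x$. Since $t$ was arbitrary, $f$ is faithful.

Conversely, suppose $f$ is faithful. If $t$ is good for $\varphi$, then every $\lambda(tu)$ satisfies $\varphi$, since it extends $t$. If $t$ is not good, some lasso extending $t$ violates $\varphi$, and this lasso is $\lambda(tu)$ for some $u$. With Theorem 1, this proves adequacy and the first two items.

For the third item, implication gives inclusion by Theorem 1. If $\varphi$ does not imply $\psi$, some lasso satisfies $\varphi\wedge\neg\psi$. It has the form $\lambda(t)$, so $t\in\llbracket\varphi\rrbracket\setminus\llbracket\psi\rrbracket$. ∎

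The *periodic predictor* $f_0$ is a simple example. Let $|t|=\ell$. If the last $\lfloor\ell/2\rfloor$ states of $t$ have a period $p$ with $1\le p\le\ell/4$, take the least such $p$ and let $f_0(t)$ be the state at position $\ell-p$. Otherwise let $f_0(t)=\emptyset$. We write $\lambda_0$ for the resulting map $\lambda$.

**Theorem 3 (Finite horizon).** *If $x=uv^\omega$ and $\ell\ge4|uv|$, then $\lambda_0(x[j,j+\ell))=x_{|j}$ for all $j$. Hence $f_0$ is faithful.*

*Moreover, suppose $\neg\varphi$ has a Büchi automaton with $m$ states, and let $\ell\ge4(|t|+2m)$. Then $t$ is good for $\varphi$ iff all its extensions of length $\ell$ lie in $\llbracket\varphi\rrbracket$ under $f_0$.*

*Proof.* Put $n=j+\ell$ and $q=|v|$. The last $\lfloor\ell/2\rfloor$ states of $x[j,n)$ lie beyond $u$, so they have period $q$. Their least period $p$ satisfies $p+q\le\lfloor\ell/2\rfloor$. Therefore
$$x_n=x_{n-q}=x_{n-q-p}=x_{n-p}.$$
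So $f_0$ predicts correctly on every factor of length $\ell$, which proves the first claim.

If $t$ is not good for $\varphi$, there is a violating lasso $tuv^\omega$ with $|u|,|v|\le m$. By the first claim, its prefix of length $\ell$ lies outside $\llbracket\varphi\rrbracket$. The other direction follows from Theorem 2. ∎

### 3.4 Classification

Predictors account for every semantics of this kind.

**Theorem 4 (Classification).** *Every adequate, length-local, Boolean finite semantics is the semantics of a unique predictor, and this predictor is faithful.*

*Proof.* Fix $\ell$ and write $[\varphi]=\llbracket\varphi\rrbracket\cap\Sigma^\ell$. By adequacy, $[\varphi]=\Sigma^\ell$ for every tautology $\varphi$. Since the semantics is Boolean, $[\varphi]\subseteq[\psi]$ whenever $\varphi$ implies $\psi$.

A word $t\in\Sigma^\ell$ is good for $\chi_t$, and all other words of that length are good for $\neg\chi_t$. Thus $[\chi_t]=\{t\}$. For $Z\subseteq\Sigma^\ell$, the formula $\chi_Z=\bigvee_{t\in Z}\chi_t$ therefore has $[\chi_Z]=Z$.

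The formulae $\chi_{t\sigma}$, for $\sigma\in\Sigma$, are mutually exclusive, and their disjunction is equivalent to $\chi_t$. So exactly one $\sigma$ has $t\in[\chi_{t\sigma}]$. Define $f(t)$ to be this $\sigma$. By Theorem 1, no other choice could yield the given semantics. We check the remaining clauses of Figure 1.

*Atoms.* The formula $\chi_{tf(t)}$ implies $a$ if $a\in(t\,f(t))_0$, and implies $\neg a$ otherwise.

*Next.* Let $Z=[\varphi]$. By length-locality, $[\bigcirc\varphi]=[\bigcirc\chi_Z]$. The formula $\chi_{tf(t)}$ implies $\bigcirc\chi_Z$ if $s(t)\in Z$, and implies its negation otherwise. Thus $[\bigcirc\varphi]=\triangleright[\varphi]$.

*Until.* Let $\theta=\varphi\,\mathcal U\,\psi$. The union in Figure 1, restricted to $\Sigma^\ell$, is the least solution $Z$ of
$$Z=[\psi]\cup([\varphi]\cap\triangleright Z).$$
Since $\theta$ is equivalent to $\psi\vee(\varphi\wedge\bigcirc\theta)$, the set $[\theta]$ is a solution, so $Z\subseteq[\theta]$.

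For the converse, let $\alpha$ be $(\psi\vee(\varphi\wedge\bigcirc\chi_Z))\Rightarrow\chi_Z$. Then $[\alpha]=[\top]$, so length-locality gives $[\Box\alpha]=[\Box\top]=\Sigma^\ell$. The formula $\Box\alpha\wedge\theta$ implies $\chi_Z$, by backward induction from a witness for $\theta$. Hence $[\theta]\subseteq Z$.

Faithfulness now follows from Theorem 2. ∎

## 4 Conventional LTL in the Limit

Faithfulness constrains a predictor only along lassos. We now seek a predictor whose answers on the prefixes of an arbitrary trace $x$ reflect whether $x\models\varphi$.

A standard diagonal argument limits what is possible. Suppose that the answers for $\Box\Diamond a$ settle correctly on every lasso. Append states $\emptyset$ until the answer is false, then states $\{a\}$ until it is true, and repeat. On the resulting trace the answers never settle.

### 4.1 Paced Traces

A language $R\subseteq\Sigma^*$ *recurs* in $x$ if factors belonging to $R$ begin at infinitely many positions of $x$. A *bound* is a function $g:\mathbb N\to\mathbb N$ with $g(n)\ge n$. We call $x$ *$g$-paced* if, for every regular language $R$ that recurs in $x$, the word $x[n,g(n))$ has a factor in $R$ for all sufficiently large $n$. The threshold may depend on $R$ and $x$. Enlarging $g$ preserves this property.

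**Theorem 5 (Paced traces).**

1. *For every countable family of probability measures on $\Sigma^\omega$, there is a bound $g$ such that each measure gives probability one to the $g$-paced traces. In particular, the traces in any countable set are all $g$-paced for some $g$.*
2. *Let $g(n)=2n$. Every lasso is $g$-paced. So is almost every trace of a stationary process, and almost every label sequence of a finite Markov chain whose states are labelled in $\Sigma$.*

*Proof.* (1) Enumerate the regular languages as $R_1,R_2,\dots$ and the measures as $\mu_1,\mu_2,\dots$. Let $G_n(x)$ be the least $m\ge n$ such that $x[n,m)$ has a factor in each of those $R_1,\dots,R_n$ that recur in $x$. The function $G_n$ is finite and measurable. Choose $g(n)\ge n$ with $\mu_i(G_n>g(n))\le2^{-n}$ for all $i\le n$, and apply the Borel–Cantelli lemma. For a countable set of traces, use point masses.

(2) Suppose that every factor of some suffix of $x$ has positive limiting frequency in $x$. Each such factor occurs in $x[n,2n)$ for all large $n$, and each recurring language contains such a factor. So $x$ is $g$-paced. This covers lassos.

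For a stationary process, Birkhoff's ergodic theorem states that the frequency of a word $w$ converges almost surely to $p_w$, the probability of beginning with $w$ conditioned on the shift-invariant events. On the invariant event $p_w=0$, the word $w$ almost surely does not occur at position $0$, nor, by stationarity, anywhere else. So almost surely all factors have positive frequency.

A finite Markov chain almost surely enters a closed communicating class. From any state of that class, its law is absolutely continuous with respect to a stationary law. So almost surely a suffix of its label sequence has the required property. ∎

### 4.2 Finite Monoids

We use three classical facts; see [Büc62, PP04]. Here $h$ is a morphism from $\Sigma^*$ to a finite monoid $M$.

- **Saturation.** For each $\omega$-regular $P$, some $h$ *saturates* $P$. This means that $u_0u_1\cdots\in P$ iff $v_0v_1\cdots\in P$, whenever all these words are non-empty and $h(u_n)=h(v_n)$ for all $n$.
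- **Ramsey factorisation.** For each $h$, every infinite trace can be written as $u_0u_1u_2\cdots$, where the words are non-empty and $u_1,u_2,\dots$ all have the same idempotent image.
- **Stability.** For $m,n\in M$, if $m\in MmnM$ then $m\in mnM$, and if $n\in MmnM$ then $n\in Mmn$.

We fix surjective morphisms $h_k:\Sigma^*\to M_k$, for $k\ge1$, with the following properties: $|M_k|\le k$; each $h_k$ factors through $h_{k+1}$; every morphism to a finite monoid factors through some $h_k$; and $h_k$ can be tabulated in time polynomial in $k$.

To obtain them, enumerate all morphisms to finite monoids and tabulate the products of longer and longer initial segments, each restricted to its image. Let $h_k$ be the last product completed within $k$ steps, or the trivial morphism if there is none.

A non-empty word $z$ *fits* $w$ *at level $k$* if
$$h_k(wz)=h_k(w)\qquad\text{and}\qquad h_k(z)\in M_k\,h_k(w).$$
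Informally, $z$ adds nothing to $w$ and repeats everything in it. Fitting at one level implies fitting at all lower levels, and every non-empty $z$ fits every $w$ at level $1$.

Suppose $z$ fits $w$ at level $k$, with $h_k(z)=m\,h_k(w)$. Then $h_k(z)=m\,h_k(wz)=h_k(zz)$. These equations show:

> $(\ast)$ $h_k(z)$ is idempotent, and $z$ fits at level $k$ every suffix of $wz$ of length at least $|z|$.

Now fix $k$, write $h=h_k$ and $M=M_k$, and let $e\in M$ be idempotent. Call a word $w$ *light* if $e\in M\,h(w)\,M$. Call it *full* if it is light and $h(w)\in MeM$. Thus $w$ is full exactly when $h(w)$ and $e$ generate the same two-sided ideal.

**Lemma 6.**

1. *Factors of light words are light. A light word with a full factor is full.*
2. *If $v$ is full and $vw$ is light, then $h(v)\in h(vw)M$. If $uv$ is also light, then $uvw$ is light.*
3. *Every non-empty full word is fitted at level $k$ by some $z$ with $|z|\le k$.*
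4. *Suppose $z$ fits $w$ at level $k$, and $w\,z^\omega[0,r)$ is full for some $r$. Then this word is full for every $r$, and $z$ is full.*

*Proof.* Item 1 is immediate.

For item 2, we have $h(v)\in MeM\subseteq M\,h(vw)\,M$, so stability gives $h(v)\in h(vw)M$. Hence $h(uv)\in h(uvw)M$, which gives the second claim.

For item 3, let $m$ be the image of the word and write $e=pmq$. Replacing $p$ by $ep$, we may assume $p=ep$. Since $m\in MeM\subseteq MpmM$, stability gives $m=p'pm$ for some $p'$. Then
$$m\cdot qpm=p'(pmq)pm=p'epm=m.$$
Take a shortest non-empty word $z$ with image $qpm$. Its non-empty prefixes have distinct images, so $|z|\le k$.

For item 4, each $w\,z^\omega[0,r)$ extends $w$ and is a prefix of some $wz^n$, whose image is $h(w)$. So the images of all these words generate the same ideal. Finally, $z$ is light as a factor of $wz$, and $h(z)\in M\,h(w)\subseteq MeM$. ∎

The next lemma is a form of the standard conjugacy argument for linked pairs [PP04].

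**Lemma 7.** *Let $h$ saturate $P$. Let $x=u_0u_1\cdots$ be a Ramsey factorisation with idempotent $e$, and put $i=|u_0|$. Suppose that $y$ begins with $u_0u_1$, that all factors of $y_{|i}$ are light, and that full factors begin at infinitely many positions of $y$. Then $y\in P$ iff $x\in P$.*

*Proof.* Take a Ramsey factorisation $y_{|i}=v_0v_1\cdots$ with idempotent $d$. By absorbing further blocks into $v_0$, we may assume that $v_0$ begins with $u_1$ and that $m=h(v_0)$ satisfies $md=m$. Also $em=m$.

The word $v_0$ is full, and so is $v_1\cdots v_n$ for large $n$. Hence $m$, $d$ and $e$ generate the same ideal. Stability gives $e=mp$ and $d=qm$ for some $p,q\in M$. Put $m'=qe=dp$. Then
$$mm'=mdp=e,\qquad m'm=qem=d.$$
Choose a word $v'$ with image $m'$. By saturation, $y\in P$ iff $u_0v_0(v'v_0)^\omega\in P$. This trace equals $u_0(v_0v')^\omega$, which belongs to $P$ iff $x$ does. ∎

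### 4.3 The Predictor

Lemma 7 asks a predictor to keep producing full words while producing only light ones. The difficulty is that the predictor sees only a sliding window. After $|t|$ steps the observation has left the window entirely, and there is no record of which states were observed and which were predicted. We therefore let the predictor reconstruct its current *plan* from the window at every step.

Fix a non-decreasing bound $g$. For $b\ge1$, put
$$D=b^2|\Sigma|^{b+1},\qquad N=D+6b.$$
For a length $\ell$, let $b=b(\ell)$ be the largest $b$ with $g(2N)+2b\le\ell$, and let $D(\ell)$ and $N(\ell)$ be the corresponding values. These functions are non-decreasing and tend to infinity, and $\ell\ge2N+2b$. At the finitely many lengths with no such $b$, we predict $\emptyset$.

Let $c$ and $\kappa$ be the exponents of $2$ and $3$ in the prime factorisation of $\ell$. Call $\ell$ *special* if $1\le\kappa\le c\le b/2$. For special $\ell$, a word is *fresh* if it has a suffix $vv'$ with
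$$|v'|=b,\qquad|vv'|\ge\ell-N,\qquad h_\kappa(v)\notin h_\kappa(vv')M_\kappa.$$

A *plan* for $t\in\Sigma^\ell$ is a triple $(w,z,r)$ such that $w\,z^\omega[0,r)$ is a suffix of $t$. We call $w$ its *data* and $r$ its *age*. We allow two kinds of plan.

- A *routine* plan has $|w|=\ell-3b$, $1\le|z|\le b$ and $0\le r<2|z|$. Its *level* is the largest $k\le b$ at which $z$ fits $w$. Routine plans are ranked lexicographically by $(\text{level},z,r)$.
- An *urgent* plan exists only for special $\ell$. It has $|w|=\ell-2c$, $1\le|z|\le c$ and $0\le r<|z|$. In addition, $w$ must be fresh and $z$ must fit $w$ at level $\kappa$. Urgent plans are ranked lexicographically by $(r,z)$, above all routine plans.

Words are compared in the length-lexicographic order. The data of a routine plan begin after position $b$ of $t$, and those of an urgent plan begin after position $c$.

Routine plans of age $0$ always exist, and the kind and age of a plan determine its data. So there is a unique top-ranked plan $(w,z,r)$. We define $f_g(t)$ to be the state at position $r$ of $z^\omega$.

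Routine plans will give convergence on paced traces. Urgent plans prevent convergence to a wrong answer on the other traces.

### 4.4 Following Plans

Fix $t\in\Sigma^\ell$ with $b(\ell)$ defined, and let $y=\lambda(t)$ under $f_g$. Write $T_j=s^j(t)=y[j,j+\ell)$ for the window at *time* $j$, and $(w_j,z_j,r_j)$ for its top plan. A time is *urgent* or *routine* according to the kind of that plan. The *key* of a routine time is the pair $(\text{level},z_j)$.

Our first lemma shows that plans are regularly carried out in full, even though one plan may displace another.

**Lemma 8.**

1. *If $j$ is urgent, then $T_{j+|z_j|-r_j}$ ends with $w_jz_j$. At every later urgent time, the data begin no earlier in $y$ than $w_j$ does.*
2. *If $j$ and $j+1$ are routine, the key does not decrease. If it stays the same, then $r_{j+1}\ge\min(r_j+1,|z_j|)$.*
3. *If $J\ge N-3b$, then $T_J[N,\ell-2b)$ has a factor $z_j$ with $j<J$.*

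*Proof.* Write $(w,z,r)$ for the top plan at time $j$. The window $T_{j+1}$ ends with $w\,z^\omega[0,r+1)$. Conversely, every plan of positive age at time $j+1$ was a plan at time $j$, one step younger.

(1) If $r+1<|z|$, then $(w,z,r+1)$ is urgent at time $j+1$, and by the preceding remark it is still the top plan. Iterating gives the first claim. A later urgent plan whose data began before $w$ would already have been a plan at time $j$, with age greater than $r$. This is impossible.

(2) If $r+1<2|z|$, then $(w,z,r+1)$ is a routine plan at time $j+1$ with the same key. Otherwise $T_{j+1}$ ends with $wzz$. Let $w'$ consist of the last $\ell-3b$ states of $wz$. Then $(w',z,|z|)$ is a routine plan, and by $(\ast)$ its level is no lower. In both cases the top plan ranks at least as high as the plan exhibited.

(3) There are $b$ levels and fewer than $|\Sigma|^{b+1}$ words $z$, so fewer than $D$ routine ranks have $r<|z|$. By item 2, the rank strictly increases along consecutive routine times with $r_j<|z_j|$. Hence one of the $D$ times $j$ with $J-3b-D\le j<J-3b$ is urgent or has $r_j\ge|z_j|$.

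In either case, using item 1 in the urgent case, $z_j$ occurs in $y$ at position $j+\ell-r_j$. This occurrence lies within $y[j+\ell-2b,\,j+\ell+b)$. Since $\ell\ge2N$, it lies within $y[J+N,\,J+\ell-2b)$. ∎

The second lemma shows that a full word in the observation is kept alive. As before, light and full refer to a level $k$ and an idempotent $e\in M_k$.

**Lemma 9.** *Let $k\le b$ and $i\le b$, and suppose that $t_{|i}$ is light and $t_{|N}$ is full. Let $J\ge0$. Suppose that at every urgent time $j<J$, the word $z_j$ fits $w_j$ at level $k$, and $w_j$ begins at or after position $i$ of $y$. Then $y[i,J+\ell)$ is light, and $z_j$ is full for all $j<J$.*

*If these hypotheses hold for every $J$, then all factors of $y_{|i}$ are light, and full factors begin at infinitely many positions of $y$.*

*Proof.* We use induction on $J$. The case $J=0$ is given. Assume the hypotheses for $J+1$ and the conclusion for $J$.

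The word $T_J[3b,\ell)$ is light. If $J<N-3b$, it contains $t_{|N}$. Otherwise it contains some $z_j$ with $j<J$, by Lemma 8(3). So it is full. By Lemma 6(3), it is the data of a routine plan of age $0$ and level at least $k$.

It follows that $z_J$ fits $w_J$ at level $k$, and that $w_J$ begins at or after position $i$. For routine $J$ this follows from the ranking and from $i\le b$. For urgent $J$ it is a hypothesis.

The word $w_J\,z_J^\omega[0,r_J)$ is therefore a suffix of $y[i,J+\ell)$. It has length at least $\ell-3b$, so it is full. By Lemma 6(4), the words $z_J$, $w_J$ and $w_J\,z_J^\omega[0,r_J+1)$ are full. Lemma 6(2), with $v=w_J$, now shows that $y[i,J+1+\ell)$ is light.

The last claim follows with Lemma 8(3). ∎

The third lemma controls the urgent plans.

**Lemma 10.** *Let $\ell$ be special.*

1. *If $k\ge\kappa$, the word $T_J[N,\ell)$ is light, and $T_J[N,\ell-2b)$ is full, then $J$ is not urgent.*
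2. *Suppose that $k=\kappa$, that time $0$ is urgent, and that $w_0$ is full. Let $w_0$ begin at position $p$. Then all factors of $y_{|p}$ are light, full factors begin at infinitely many positions of $y$, and no time $J\ge N$ is urgent.*

*Proof.* (1) Suppose $J$ is urgent, and let $vv'$ witness that $w_J$ is fresh. Within $T_J$, the word $v$ begins at or before position $N$. It ends with $q=T_J[N,\ell-r_J-b)$. As $r_J<b$, the word $q$ is full, and $qv'$ is light. Lemma 6(2) gives $h_k(q)\in h_k(qv')M_k$, and hence $h_k(v)\in h_k(vv')M_k$. This relation passes to $h_\kappa$, contradicting freshness.

(2) Put $j_0=|z_0|-r_0\le c$ and $t'=T_{j_0}$. By Lemma 8(1), $t'$ ends with $w_0z_0$, which begins at position $i=2c-|z_0|\le b$ of $t'$. By Lemma 6(4), both $w_0z_0$ and $z_0$ are full. So $t'_{|i}$ is light and $t'_{|N}$ is full.

At all later urgent times the plan fits at level $\kappa$, and by Lemma 8(1) its data begin no earlier than $w_0$. Thus Lemma 9 applies to $t'$ for every $J$, giving the first two claims. Lemma 8(3), applied to $t'$, shows that $T_J[N,\ell-2b)$ is full whenever $J\ge j_0+N-3b$. Item 1 gives the last claim. ∎

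### 4.5 Soundness and Completeness in the Limit

We can now prove the main result.

**Theorem 11 (Equivalence to conventional LTL in the limit).** *For every bound $g$ there is a faithful predictor with the following properties. For every $\omega$-regular $P$ and every infinite trace $x$, the equivalence*
$$\lambda(x[0,\ell))\in P\iff x\in P$$

1. *holds for infinitely many $\ell$;*
2. *holds for all sufficiently large $\ell$ if $x$ is $g$-paced.*

*The semantics of this predictor is therefore Boolean, length-local, adequate and fully abstract. For every formula $\varphi$, statements 1 and 2 apply to the equivalence*
$$x[0,\ell)\in\llbracket\varphi\rrbracket\iff x\models\varphi.$$

*If $g$ is computable, the predictor can be chosen so that $t\in\llbracket\varphi\rrbracket$ is decidable in time polynomial in $|t|$ and $|\varphi|$, for fixed $A$ and $g$.*

*Proof.* Enlarge $g$ to be non-decreasing, and take $f_g$. Choose $k$ such that $h_k$ saturates $P$. Take a Ramsey factorisation $x=u_0u_1\cdots$ for $h_k$, with idempotent $e$, and put $i=|u_0|$. All factors of $x_{|i}$ are light, and $u_1,u_2,\dots$ are full.

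**Statement 1.** Put $c=\max(k,i)$ and $Q=6^{c+1}$. Let $\Lambda$ be the set of lengths congruent to $2^c3^k$ modulo $Q$. In each of these lengths, the exponents of $2$ and $3$ are $c$ and $k$.

Take any $\ell_0\in\Lambda$ with $\ell_0\ge|u_0u_1|$ and $b(\ell_0)\ge Q$. All lengths $\ell\ge\ell_0$ in $\Lambda$ are special, with $\kappa=k$. At these lengths, urgent plans fit at level $k$, and their data begin after position $c\ge i$.

Put $n=N(\ell_0)$. Let $\ell\ge\ell_0$ be the least length in $\Lambda$ for which $x[n,\ell)$ is full. We prove the equivalence for $t=x[0,\ell)$. This suffices, as $\ell_0$ can be arbitrarily large.

If $\ell=\ell_0$, then Lemma 9 applies for every $J$, and Lemma 7 gives the equivalence.

Otherwise $x[n,\ell-Q)$ is light but not full. Put $v=x[n,\ell-b)$ and $v'=x[\ell-b,\ell)$, where $b=b(\ell)\ge Q$. Then $v$ is light but not full, while $vv'$ is full. Hence $h_k(v)\notin h_k(vv')M_k$.

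Since $2c\le n\le N(\ell)$, the word $x[2c,\ell)$ is both fresh and full. By Lemma 6(3), it is the data of an urgent plan of age $0$. So time $0$ is urgent. Its top plan has $w_0\,z_0^\omega[0,r_0)=x[2c-r_0,\ell)$, which is full, so $w_0$ is full by Lemma 6(4).

Lemma 10(2) now applies. The factor of $x$ from position $i$ to the end of $w_0$ is light. So Lemma 6(2), applied to the full word $w_0$, extends lightness to all factors of $\lambda(t)_{|i}$. Lemma 7 gives the equivalence.

Taking $P=\{x\}$ for a lasso $x$ shows that $f_g$ is faithful.

**Statement 2.** Put $K=\max(k,i)$. The morphism $h_K$ also saturates $P$. Take a Ramsey factorisation $x=u'_0u'_1\cdots$ for $h_K$, with idempotent $e'$, and put $i'=|u'_0|$. For all sufficiently large $\ell$, the word $t=x[0,\ell)$ satisfies the following:

- $b\ge\max(K,i')$;
- $t$ extends both $u_0u_1$ and $u'_0u'_1$;
- $t[2N,\ell-2b)$ has a factor in $h_k^{-1}(e)$ and a factor in $h_K^{-1}(e')$.

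The last item holds because $x$ is $g$-paced and $g(2N)\le\ell-2b$.

Suppose first that $\ell$ is special and its exponents satisfy $\kappa\ge K$. Then urgent plans fit at level $k$, and their data begin after position $c\ge\kappa\ge i$. Lemmas 9 and 7, applied with $k,e,i$, give the equivalence.

In the remaining cases we work with $K,e',i'$, and claim that no time is urgent. This is clear if $\ell$ is not special. Otherwise $\kappa<K$. If $J$ were the first urgent time, Lemma 9 would apply to $J$, so $T_J[N,\ell)$ would be light. The word $T_J[N,\ell-2b)$ contains $t[2N,\ell-2b)$ if $J\le N$, and contains some $z_j$ with $j<J$ otherwise. So it would be full, contradicting Lemma 10(1).

Thus Lemma 9 applies for every $J$, and Lemma 7 gives the equivalence. The claims about the semantics follow from Theorems 1 and 2.

**Running time.** Let $g$ be computable. Replace $g(n)$ by $n+g(0)+\dots+g(n)$ plus the number of steps used to compute these values. Then $g(n)\le\ell$ is decidable in time polynomial in $\ell$. There are $O(\ell)$ candidate plans, each checkable in polynomial time. So $f_g$ is computable in polynomial time.

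It remains to bound the number of distinct windows $T_j$, for an arbitrary $t\in\Sigma^\ell$. Suppose the key is constant over $2\ell$ consecutive routine times starting at $j$. By Lemma 8(2), the age is at least $|z_j|$ at all of these times from $j+b$ onwards. Each state appended at such a time equals the state $|z_j|$ positions earlier. Hence
$$T_{j+2\ell}=T_{j+2\ell-|z_j|}.$$
There are fewer than $D\le\ell/2$ keys, and keys do not decrease along consecutive routine times. So any $\ell^2$ consecutive routine times produce a repeated window.

If instead some time $j<\ell^2$ is urgent, take $k=\kappa$ and $e=h_\kappa(z_j)$, which is idempotent by $(\ast)$. The word $w_j$ is full, because $z_j$ fits it. Lemma 10(2), applied to $T_j$, shows that all times from $j+N$ onwards are routine.

In both cases there are $O(\ell^2)$ distinct windows. We evaluate Figure 1 on these windows, one subformula at a time. ∎

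Statement 1 is a soundness property on all infinite traces: if the answers settle, they settle on the conventional truth value. Statement 2 is the corresponding completeness property on paced traces. By Theorem 5, the bound $g(n)=2n$ gives almost sure convergence for all stationary processes and all finite labelled Markov chains at once. A larger bound covers any further countable family of probability measures as well.

## 5 Recursion on Trace Length

Call a finite semantics *stratified* if, for each connective, the answer of a compound formula on $t$ is determined by $t$ and by the answers of its components on $t$ and on shorter words. This includes all semantics whose operators inspect only suffixes. We place no other condition on the operators.

**Theorem 12 (Limits of stratification).** *In a stratified finite semantics, if all tautologies have the same denotation, then some formula that is not a tautology has that denotation too. Consequently, no stratified finite semantics is fully abstract, and none with fewer than three answers is adequate.*

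*Proof.* Put $p=|V|+1$ and $x=(\{a\}\,\emptyset^{p-1})^\omega$. The lassos $x_{|0},\dots,x_{|p-1}$ are distinct, and each is a suffix of every other. Let $\pi_j$ be the formula whose only model is $x_{|j}$, and let $\xi=\Box\neg\pi_0$.

Write $\varphi\sim_t\psi$ if the two formulae have the same answers on $t$ and on all shorter words. By stratification, $\sim_t$ is a congruence. We show by induction on $|t|$ that
$$(\top\Rightarrow\psi)\sim_t\top\qquad\text{for every }\psi\text{ implied by }\xi.$$

Let $\theta_j$ be $\top\Rightarrow\neg\pi_j$, for $j<p$. As $\xi$ implies $\neg\pi_j$, the induction hypothesis shows that all $\theta_j$ agree on words shorter than $t$. Since $p>|V|$, two of them also agree on $t$. So $\theta_j\sim_t\theta_{j'}$ for some $j\ne j'$. Therefore
$$\gamma\triangleq\Box(\theta_j\Rightarrow\theta_{j'})\ \sim_t\ \Box(\theta_j\Rightarrow\theta_j)\ \sim_t\ \top.$$

A trace violating $\xi$ has the suffix $x_{|j'}$, on which $\theta_j$ holds and $\theta_{j'}$ fails. So $\gamma$ implies $\xi$. If $\xi$ implies $\psi$, then $\gamma\Rightarrow\psi$ is a tautology, and
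$$(\top\Rightarrow\psi)\ \sim_t\ (\gamma\Rightarrow\psi)\ \sim_t\ \top.$$
This completes the induction. Thus $\top\Rightarrow\xi$ has the denotation of $\top$, although $x$ violates it.

This rules out full abstraction. In an adequate semantics, $V_+$ is a non-empty proper subset of $V$. If $|V|\le2$, then $V_+$ has a single element. The tautologies are then exactly the formulae that always have this answer, which is also ruled out. ∎

The bound of three answers is exact.

**Theorem 13 (Three answers suffice).** *There is an adequate stratified finite semantics with answers $\{\mathtt T,\mathtt F,\mathtt ?\}$, whose operators inspect only suffixes.*

*Proof.* We use the map $\lambda_0$ of the periodic predictor. On a word $t$, the formula $\top$ and the atoms receive their truth values on $\lambda_0(t)$. Negation and conjunction follow Kleene's strong three-valued tables.

Say that $\varphi$ is *known true* at position $n$ if $\llbracket\varphi\rrbracket(t_{|j})=\mathtt T$ for some $j\le|t|$ with $\lambda_0(t_{|j})=\lambda_0(t)_{|n}$. Define *known false* likewise. The temporal connectives take the first applicable answer below, and $\mathtt ?$ if none applies.

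- $\bigcirc\varphi$ receives $\mathtt T$ if $\varphi$ is known true at $1$, and $\mathtt F$ if it is known false at $1$.
- $\varphi\,\mathcal U\,\psi$ receives $\mathtt T$ if, for some $n$, $\psi$ is known true at $n$ and $\varphi$ is known true at all earlier positions. It receives $\mathtt F$ if, for every $n$, $\psi$ is known false at $n$ or $\varphi$ is known false at some earlier position.

By structural induction, any answer other than $\mathtt ?$ on $t$ is the truth value on $\lambda_0(t)$. So if $t$ is good for $\varphi$, no extension of $t$ receives $\mathtt F$.

For the converse, let $x=uv^\omega$ and $m=|uv|$. We claim that a formula with at most $d$ nested temporal operators receives $\mathtt T$ or $\mathtt F$ on every factor $t=x[j,j+\ell)$ with $\ell\ge(d+4)m$.

We again use structural induction, in which only the temporal cases need attention. By Theorem 3, $\lambda_0(t)=x_{|j}$. Every suffix of this trace equals $x_{|j+j'}$ for some $j'<m$. The word $t_{|j'}$ has length at least $(d+3)m\ge4m$, so $\lambda_0(t_{|j'})=x_{|j+j'}$. By the induction hypothesis, each component is therefore known true or known false at every position. Hence one of the clauses applies, proving the claim.

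If a word is not good for $\varphi$, some lasso extending it violates $\varphi$. By the claim and Theorem 3, all sufficiently long prefixes of that lasso receive $\mathtt F$. The semantics is thus adequate, with $V_+=\{\mathtt T,\mathtt ?\}$. ∎

## 6 Discussion

### 6.1 Definitive Sets and Formula Progression

For a faithful predictor, $\mathrm{def}(\llbracket\varphi\rrbracket)$ and $\mathrm{def}(\Sigma^*\setminus\llbracket\varphi\rrbracket)$ are the finite parts of the two definitive sets of Amjad et al. [AGO24]. Theorem 2 thus obtains their equivalence with LTL₃ from finite denotations. Theorem 11 takes the place of their equivalence with conventional LTL. Their isomorphism covers arbitrary sets of infinite traces, which no representation by sets of words can do, for reasons of cardinality.

Amjad et al. also prove that formula progression $\varphi\xrightarrow{t}\varphi'$ yields a tautology exactly when $t$ is good for $\varphi$. Progression satisfies $tx\models\varphi$ iff $x\models\varphi'$. Since $\lambda(t)=t\,\lambda(s^{|t|}(t))$, Theorem 1 gives
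$$t\in\llbracket\varphi\rrbracket\iff s^{|t|}(t)\in\llbracket\varphi'\rrbracket.$$
Evaluating the progressed formula on this one word therefore gives the answers of Theorem 11, even when no prefix is definitive.

### 6.2 Lassos and Presumptive Answers

That lassos determine an $\omega$-regular property goes back to Büchi [Büc62]. Calbrix et al. [CNP93] encode lassos as words with an extra separator, and bounded model checking evaluates formulae on traces with an explicit loop [BCCZ99]. Our words carry no such marking. The lasso must be inferred from the observation, consistently under shifts. The periodic predictor uses the familiar interaction of two periods [FW65], and our notion of convergence is that of identification in the limit [Gol67].

RV-LTL [BLS10] supplements LTL₃ with presumptive answers. Amjad et al. observe that these oscillate for $\Box\Diamond\mathsf{On}$ on a light that alternates between on and off, and they propose looking for more robust answers. Every faithful predictor gives a four-valued refinement of LTL₃, in which the answers outside the definitive sets are presumptive. With $f_0$, the answer for the alternating light is true from length $8$ onwards.

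Morgenstern et al. [MGS12] pursue asymptotic correctness through separate finite-path semantics for the classes of the temporal hierarchy. Bartocci et al. [BBNR18] predict answers from earlier waiting times, in a semantics that does not recognise all tautologies. Esparza and Fischer [EF25] refine LTL₃ with verdicts that are almost surely eventually correct on finite Markov chains with visible states, using a deterministic automaton for each formula. Theorem 11 adds to this line of work by obtaining correctness in the limit from one compositional, fully abstract semantics for all formulae.

The semantics of Theorem 13 resembles the weak and strong views of truncated paths [EFH+03], with loop detection added.

### 6.3 Costs

The polynomial bound in Theorem 11 concerns membership in $\llbracket\varphi\rrbracket$. Deciding whether an answer is definitive remains PSPACE-complete [BKV13].

The guarantees for $f_g$ are asymptotic, and its parameters grow too slowly for us to propose it as a practical monitor. The predictor $f_0$ is simple and has an explicit horizon, but we have shown its convergence only on lassos. Unlike the proofs of [AGO24], ours have not been mechanised.

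## 7 Conclusion

Over finitely many atomic propositions, LTL₃ has a fully abstract compositional semantics whose denotations contain only finite traces. The adequate, length-local, Boolean semantics correspond exactly to faithful predictors. For any prescribed bound, one of them is sound in the limit on all infinite traces and complete in the limit on the traces paced by that bound. Recursion on trace length can also recover LTL₃, with three answers, but it cannot achieve full abstraction with any finite number of answers.

It remains to find a predictor that has the guarantees of Theorem 11 and converges quickly enough for use in monitoring.
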